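# SAID: SKETCH-ASSISTED IMPUTATION WITH DEBTS, AND THE COMMUNICATION COST OF ADAPTIVE ABSENCE IN CONVEX TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training methods for unreliable fleets continue with whichever workers are present. This raises two questions. *a)* How often must a fleet communicate if absence can depend on the data? *b)* Can many small exchanges achieve something that a few dense ones cannot? We answer both for smooth convex objectives with IID data and light-tailed gradient noise. Each of $N$ workers makes at most $T$ gradient queries, and an adversary that sees the gradients keeps up to $F\le N/5$ workers out of each exchange. Let $n_\star$ be the number of exchanges with which accelerated minibatch SGD attains linear speedup on a reliable fleet. In high dimension, with $N$ and $n_\star$ at least polylogarithmic and $T$ large enough to fit the exchanges, linear speedup takes $\tilde\Theta((1+F^2/N)\,n_\star)$ exchanges. The lower bound covers all algorithms and message sizes. The additional exchanges, however, can be small. For sufficiently long runs, our method SAID attains this count with only $O(n_\star)$ dense exchanges. The others carry sketches whose size does not depend on the dimension. When $F$ is proportional to $N$, SAID then sends $\tilde\Omega(N)$ times less data than any method that attains linear speedup using only dense exchanges.

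## 1 INTRODUCTION

A fleet with little bandwidth can spend it on rare dense exchanges, as DiLoCo does (Douillard et al., 2023), or on frequent sparse ones, as SPARTA and PACE do (Beton et al., 2025; Anonymous, 2026). The PACE experiments compare the two at matched traffic. A DiLoCo variant wins on reliable hardware, and PACE wins when workers drop out. Its authors credit the fact that no exchange needs every worker and that a returning worker simply rejoins with the state it holds. Their analysis gives sparse and dense exchanges consensus bounds of the same order, so it does not identify an advantage for either.

Suppose at most a fifth of the workers are absent at a time, independently of the samples. Then accelerated minibatch SGD over the remaining workers loses only a constant factor, so any larger effect needs absence that depends on the data. Such dependence is natural: a batch can cause a timeout, exhaust memory, or overflow. We study its worst case, the adaptive adversary of distributed computing. This adversary cannot alter a gradient. It only chooses who misses each exchange.

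A rough calculation indicates the cost. Suppose exchanges are $K$ queries apart. Hiding the $F$ workers whose noise points furthest in one direction shifts the sum of the gradients by about $F\sigma\sqrt K$. An accelerated method takes $n_\star$ steps, and the sum behind each step has sampling error $\sigma\sqrt{NT/n_\star}$. The two quantities agree when the number of exchanges $T/K$ is $F^2n_\star/N$. We prove that this is the correct threshold, provided hidden work is delivered when its owner returns.

This calculation involves the frequency of messages but not their size. Selection can create a large bias only in directions of large variance, and there are few such directions. Broadcasting them would cost one dense vector each. However, every worker can find them privately from its own gradients. A short shared sketch then tells the present workers what the absent ones saw in those directions. Our method SAID (Sketch-Assisted Imputation with Debts) is built on this observation.

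**Contributions.** All results concern smooth convex objectives and IID data. The upper bounds assume light-tailed noise and $F\le N/5$. (i) We determine the minimax error under adaptive absence up to logarithms, in high dimension and whenever the fleet beats the statistical rate of one worker. This gives the $(1+F^2/N)\,n_\star$ law. (ii) For long runs, we show that all but $O(n_\star)$ exchanges can have dimension-free size. Together with (i), this separates frequent small messages from dense ones by a factor of up to $\tilde\Omega(N)$ in traffic. (iii) We show that, for $F$ at least logarithmic, erasing the work of absent workers creates an error floor.

## 2 RELATED WORK

**Intermittent and sparse communication.** Woodworth et al. (2021) determined the minimax error on a reliable fleet under bounded variance. Up to logarithms, it is attained by the better of minibatch and single-machine accelerated SGD (Lan, 2012). This is the closest earlier result. Sparse averaging is analyzed by Ajanthan et al. (2026), Maziane et al. (2026) and Anonymous (2026), without data-dependent absence. Tyurin (2025) shows that random sparsification gives essentially no gain on a reliable centralized fleet with symmetric links, for non-convex objectives and zero-respecting methods.

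Table 1: Cost of linear speedup in dimension $d$, under the hypotheses of Theorem 2 and Corollary 1. The second row also assumes $F\ge\log_2(4T)$.

| Absence | Method | Exchanges | Volume |
|---|---|---|---|
| independent of samples | accelerated minibatch SGD | $O(n_\star)$ | $O(n_\star d)$ |
| adaptive, work erased | any | impossible if $F^2n_\star\gg N\sqrt{\log NT}$ | – |
| adaptive, work kept | best with dense exchanges | $\tilde\Theta((1+F^2/N)n_\star)$ | $\tilde\Theta((1+F^2/N)n_\star d)$ |
| adaptive, work kept | SAID | $\tilde O((1+F^2/N)n_\star)$ | $O(n_\star d)$ |

**Stragglers and adversaries.** Decoupled DiLoCo leaves stragglers out of an aggregation (Douillard et al., 2026). Mishchenko et al. (2022) and Begunov & Tyurin (2026) allow very general delays and speeds, but do not study selection based on the noise. Alistarh et al. (2018b) analyze shared-memory SGD against an adaptive scheduler. A threshold at $\sqrt N$ faults also appears in consensus under adaptive crashes (Bar-Joseph & Ben-Or, 1998) and in Byzantine SGD (Alistarh et al., 2018a).

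**Borrowed techniques.** Our debts are a form of error feedback (Seide et al., 2014). Lemma 1 is a variant, with a bias term, of the inexact-update analysis of Gao et al. (2025). The imputation resembles survey calibration (Deville & Särndal, 1992) and the ensemble Kalman filter (Evensen, 1994). Gradient sketches have been used for compression (Ivkin et al., 2019). The lower bound uses a smoothed maximum with offsets (Nemirovski, 1994; Guzmán & Nemirovski, 2015), noise placed at the frontier of a randomly rotated chain (Arjevani et al., 2023), and the overlap-of-densities argument from robust statistics (Diakonikolas & Kane, 2023). Its new element is a chain in which each link is a small Gaussian estimation problem whose answer the adversary can hide for many rounds.

## 3 PROBLEM SETTING

**(A1)** The objective $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. It has a minimizer with $\|x^\star\|\le B$ and value $f^\star$.

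**(A2)** A query at $x$ returns a fresh vector $g$ whose law depends only on $x$, with $\mathbb E g=\nabla f(x)$ and $\mathbb E\exp(\|g-\nabla f(x)\|^2/\sigma^2)\le e$.

**(A3)** Training has $R$ rounds. In each round, every worker that was present at the preceding exchange (initially, every worker) makes up to $K$ adaptive queries. An adversary that knows the instance and the entire history then names at most $F$ absent workers. The others learn who is present and complete an exchange. An absent worker keeps its memory but does nothing until it is next present, which may be never. The workers present at the last exchange produce the output $\hat x$.

Workers share a clock and a random seed, and they know $L,B,\sigma,F$. The *error* of an algorithm is the supremum of $\mathbb Ef(\hat x)-f^\star$ over instances and adversaries.

The lower bounds allow arbitrary messages. Our algorithms use $O(1)$ all-reduces per exchange and no coordinator. The *volume* is the total count of numbers carried by the exchanges, where an all-reduce counts its vector once. An exchange is *dense* if it carries at least $d$ numbers.

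Let $T\ge KR$ be the query budget of a worker, and put

$$\ell=\log(3NT),\quad \Delta=LB^2,\quad \beta=\frac{F\sigma B}{NR\sqrt K},\quad \varepsilon=\frac{\sigma B}{\sqrt{NT}},\quad n_\star=\Big\lceil\sqrt{\Delta/\varepsilon}\Big\rceil .$$

*Linear speedup* means error $O(\varepsilon)$. The letters $c,C$ denote positive absolute constants whose values may vary.

## 4 METHOD

SAID runs $n$ epochs of $m+1$ rounds. Epoch $k$ takes one accelerated step. With $a_k=\eta k$, $A_k=a_1+\dots+a_k$ and $x_0=z_0=0$, it uses

$$y_k=\frac{A_{k-1}x_{k-1}+a_kz_{k-1}}{A_k},\qquad x_k=\frac{A_{k-1}x_{k-1}+a_kz_k}{A_k}. \tag{1}$$

The output is $x_n$. A *batch* is the mean of $K$ stochastic gradients at $y_k$.

### 4.1 Reporting by sketches

The first exchange of an epoch fixes a *crew* of workers and a rough gradient estimate $c_k$. In each of the next $m$ rounds, exactly $q=N-3F$ crew members compute a batch. A worker *reports* a batch $X$ by adding $SX$ to a shared running sum and $1$ to a shared count. The matrix $S\in\mathbb R^{s\times d}$ has independent $\mathcal N(0,1/s)$ entries and is redrawn from the shared seed in every epoch.

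### 4.2 Imputation from private subspaces

Worker $j$ takes its gradients $g_1,\dots,g_{2P}$ from the first round and forms $Z_i=(g_{2i-1}-g_{2i})/\sqrt2$. It draws $\tau$ uniformly from $\{0,\dots,P-1\}$. Let $\Pi_j$ be the orthogonal projector onto the span of $Z_1,\dots,Z_\tau$. This projector is never transmitted.

Let $\mathcal V$ be the set of crew members present at the last exchange of the epoch. Let $\bar g_{\mathcal V}$ be the mean of their batches from rounds $1,\dots,m$, and let $\bar g_{\rm rep}$ be the mean of all reported batches. The present workers can compute $\bar g_{\mathcal V}$, but they know $\bar g_{\rm rep}$ only through $S\bar g_{\rm rep}$. They estimate it by

$$\hat g=\bar g_{\mathcal V}+\frac1{|\mathcal V|}\sum_{j\in\mathcal V}\Pi_jS^\top\big(S\bar g_{\rm rep}-S\bar g_{\mathcal V}\big). \tag{2}$$

*Exact* SAID is the variant with $S=\Pi_j=I$. All of its exchanges are dense, and $\hat g=\bar g_{\rm rep}$.

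### 4.3 Debts

A batch $X$ that is still unreported when the epoch ends is provisionally replaced by $c_k$. Its owner keeps the *debt* $a_k(X-c_k)/(qm)$ and pays it at the next closing exchange it attends. If $\rho$ is the fraction of the $qm$ batches that were reported, the update is

$$z_k=z_{k-1}-a_k\big[c_k+\rho(\hat g-c_k)\big]-(\text{debts paid at this exchange}). \tag{3}$$

**Algorithm 1** SAID, epoch $k$.

1. *Round 0.* Every worker present at the previous closing exchange (every worker, if $k=1$) computes a batch and its projector.
2. *Opening exchange (dense).* Those of them who are present form the crew and average their batches into $c_k$.
3. *Rounds $1,\dots,m$.* The $q$ lowest-numbered crew members present at the preceding exchange each compute a batch. At the round's exchange, every present crew member reports its unreported batch, if it has one.
4. *Closing exchange (dense).* After the reports of round $m$, the present workers apply (2), (3) and (1). All of them receive $x_k$ and $z_k$.

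The crew has at least $N-2F$ members, so $q$ of them are always available. At least $N-4F>0$ attend any two consecutive exchanges and carry the running sum forward. Crew members start without debt and never hold two unreported batches. Hence at most $F$ debts are outstanding after any closing exchange.

## 5 ANALYSIS

We first show that a late contribution affects acceleration only as noise of the same size would. We then bound the imputation error, derive the two upper bounds, and match them from below. Appendix A contains the proofs. Write

$$V^2=\frac{\sigma^2}{NmK}+\frac{F^2\sigma^2\ell}{N^2m^2K}.$$

**Lemma 1 (Late contributions).** *Assume (A1), (1) and $\eta\le1/(16L)$. Let $\tilde z_0=0$ and $\tilde z_k=\tilde z_{k-1}-a_k(\nabla f(y_k)+e_k)$, with $z_k,e_k$ adapted to a filtration $(\mathcal F_k)$. Suppose $\|\mathbb E[e_k\mid\mathcal F_{k-1}]\|\le b$, $\mathbb E\|e_k\|^2\le v^2$ and $\mathbb E\|z_k-\tilde z_k\|^2\le a_k^2w^2$. Then*

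$$\mathbb Ef(x_n)-f^\star\le B^2/A_n+2A_nb^2+6\eta n(v^2+2w^2).$$

**Lemma 2 (Private subspaces).** *Assume (A2) and $K\ge2P$. Fix $y_k$, let $\Sigma$ be the noise covariance there, and put $\Sigma_j=(I-\Pi_j)\Sigma(I-\Pi_j)$. For every fixed unit vector $u$,*

$$\mathbb E\,u^\top\Sigma_ju\le2\sigma^2\ell/P,\qquad \mathbb E\operatorname{tr}\Sigma_j^2\le2\sigma^4\ell/P.$$

**Lemma 3 (Imputation).** *Assume (A2), (A3), $F\le N/5$, $N^2\ell\le P\le K/2$ and $s=NP$. Condition on the history before an epoch. For every adversary and every fixed unit vector $u$,*

$$\mathbb E|\langle u,\hat g-\bar g_{\rm rep}\rangle|\le C\sigma\sqrt{\frac{\ell}{PmK}},\qquad \mathbb E\|\hat g-\bar g_{\rm rep}\|^2\le CV^2.$$

**Theorem 1 (Upper bound).** *Assume (A1)–(A3) and $F\le N/5$. For all $K,R,d$, either exact SAID with suitable $n,m,\eta$ or the output $0$ has error at most*

$$C\Big[\frac{\Delta}{R^2}+\frac{\sigma B}{\sqrt{NKR}}+\ell^{2/5}\Delta^{1/5}\beta^{4/5}\Big].$$

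**Theorem 2 (Few dense exchanges).** *Assume (A1)–(A3), $F\le N/5$, $n_\star\ge N$ and $T\ge CN^2n_\star^2\ell^2$. Then SAID attains error $C\varepsilon$ with at most $3\ell(1+F^2/N)n_\star$ exchanges. Of these, $2n_\star$ carry model-sized vectors. Each of the others carries $O(N^2n_\star\ell)$ numbers. The volume is $O(n_\star d+N^3n_\star^2\ell^2)$.*

For $L=B=\sigma=1$, both conditions on the length of the run follow from $T\ge CN^5\ell^4$.

**Theorem 3 (Lower bound).** *Under (A1)–(A3), let $0\le F<N$ and $d\ge CR^3\ell^2$. Every randomized algorithm, with messages of any size, has error at least*

$$\frac c\ell\min\Big\{\Delta,\ \frac{\sigma B}{\sqrt{KR}},\ \frac{\Delta}{R^2}+\frac{\sigma B}{\sqrt{NKR}}+\Delta^{1/5}\beta^{4/5}\Big\}.$$

The first entry is the trivial error, and the second is the statistical rate of one worker. When the third is smallest and $F\le N/5$, Theorems 1 and 3 agree within a factor $O(\ell^{7/5})$.

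**Corollary 1 (Frequency and volume).** *Fix a sufficiently large constant $A$. Assume (A1)–(A3), $F\le N/5$, $N\ge CA^2\ell^2$, $n_\star\ge C\sqrt{A\ell}$, $T\ge3\ell(1+F^2/N)n_\star$ and $d\ge C(Nn_\star)^3\ell^2$.*

*(i) The least number $R_\star$ of exchanges with which error $A\varepsilon$ is attainable satisfies*

$$c\,(A\ell)^{-5/2}\,(1+F^2/N)\,n_\star\ \le\ R_\star\ \le\ 3\ell\,(1+F^2/N)\,n_\star .$$

*(ii) Suppose also that $F=\lfloor N/5\rfloor$ and that Theorem 2 applies. Then SAID has volume $O(n_\star d)$. Every algorithm with error $A\varepsilon$ and only dense exchanges has volume at least $c(A\ell)^{-5/2}Nn_\star d$.*

In the setting of (ii), small messages are therefore necessary. A method with linear speedup and volume $O(n_\star d)$ must have average message size $\tilde O(d/N)$.

The last statement shows that the upper bounds need both retained work and an assumption on the tails.

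**Proposition 1 (Erased work and heavy tails).** *The following bounds hold for every algorithm, already for $d=1$.*

*(i) If an absent worker loses everything it has not shared, and $F\ge\log_2(4R)$, the error is at least $c\min\{\Delta,\ F\sigma B/(N\sqrt K)\}$.*

*(ii) If (A2) is weakened to variance at most $\sigma^2$, the error is at least $c\min\{\Delta,\ \sigma B\sqrt{F/(NKR)}\}$.*

## 6 CONCLUSION

For smooth convex training with light-tailed noise, adaptive absence multiplies the number of exchanges needed for linear speedup by $1+F^2/N$, up to logarithms, in the regime of Corollary 1. On long runs the extra exchanges can be sketches, so the traffic stays at the level of fault-free accelerated minibatch SGD. This supports two choices made in PACE: communicating often in small pieces, and keeping the work of returning workers.

The results concern a worst-case adversary, equal worker speeds, and exchanges that complete once begun. They bound total traffic rather than peak traffic. We do not show that $O(n_\star d)$ is the least possible volume, or that plain coordinate averaging attains it.

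## 7 AI USE STATEMENT

An AI system produced this manuscript and its proofs. They have not been checked by a proof assistant.

## A PROOFS FOR SECTION 5

### A.1 Standard facts

**(F1) Light tails.** By (A2) and Jensen's inequality, $\operatorname{tr}\Sigma\le\sigma^2$, and the largest of $j$ squared noise norms has mean at most $\sigma^2(1+\log j)$. By Theorem 2.1(ii) of Juditsky & Nemirovski (2008), the noise $\xi$ of a batch satisfies

$$\mathbb P\big(\|\xi\|\ge\sqrt2(1+t)\sigma/\sqrt K\big)\le e^{-t^2/3}\qquad(t\ge0).$$

Let $\Xi$ be the largest noise norm among the at most $NR$ batches of a run, or of one epoch. A union bound gives $\mathbb E\,\Xi^2\le C\sigma^2\ell/K$.

**(F2) Gaussian shifts.** Two Gaussians with the same covariance and Mahalanobis distance at most $\alpha$ are within $\alpha/2$ in total variation. Consider $K$ adaptive queries to two oracles related in this way at every point. Under one of them, the likelihood ratio $\Lambda$ of the other satisfies

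$$\log\Lambda=Y-\tfrac12\sum_t\|\mu_t\|^2,\qquad Y=\sum_t\langle\mu_t,\omega_t\rangle.$$

Here the $\omega_t$ are independent standard Gaussians, and the $\mu_t$ are predictable with $\|\mu_t\|\le\alpha$. Hence $\mathbb Ee^{\lambda Y}\le e^{\lambda^2K\alpha^2/2}$ for all real $\lambda$, and $\mathbb E\Lambda^2\le e^{K\alpha^2}$. The maximum of $j$ such variables $-Y$ has mean at most $\alpha\sqrt{2K\log j}$.

**(F3) Random directions.** If $v$ is uniform on $\{\pm h^{-1/2}\}^h$, then $\mathbb P(\langle v,x\rangle>\|x\|/2)\le e^{-h/8}$. If $u$ is uniform on the unit sphere of a $D$-dimensional subspace, then $\mathbb P(|\langle u,x\rangle|>t\|x\|)\le2e^{-Dt^2/2}$.

**(F4) Sketches.** For fixed $u,x$, we have $\mathbb E\langle u,(S^\top S-I)x\rangle^2=(\|u\|^2\|x\|^2+\langle u,x\rangle^2)/s$.

**(F5) A two-point family.** For $0<G\le LB$, the functions $f_\pm(x)=G(x\mp B)^2/(2B)$ satisfy (A1). An output without the correct sign has suboptimality at least $GB/2$. Additive $\mathcal N(0,\sigma^2/4)$ noise satisfies (A2). After subtracting $Gx/B$, the responses are IID $\mathcal N(\mp G,\sigma^2/4)$. The two laws of $j$ responses are therefore within $2G\sqrt j/\sigma$ in total variation. Taking $j=NKR$ and $G=\min\{LB,\sigma/(4\sqrt j)\}$ gives the classical lower bound $c\min\{\Delta,\sigma B/\sqrt{NKR}\}$.

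### A.2 Proof of Lemma 1 (late contributions)

By (1), $x_k-y_k=(a_k/A_k)(z_k-z_{k-1})$. Also $La_k^2/A_k\le1/8$. Smoothness at $y_k$, followed by convexity at $x_{k-1}$ and at $x^\star$, gives

$$A_k(f(x_k)-f^\star)-A_{k-1}(f(x_{k-1})-f^\star)\le a_k\langle\nabla f(y_k),z_k-x^\star\rangle+\tfrac1{16}\|z_k-z_{k-1}\|^2 .$$

Put $u_k=\tilde z_k-\tilde z_{k-1}$, $\nu_k=a_ke_k$, $\delta_k=z_k-\tilde z_k$ and $D_k=\|\tilde z_k-x^\star\|^2$. Since $a_k\nabla f(y_k)=-u_k-\nu_k$, the first term on the right equals

$$\tfrac12(D_{k-1}-D_k)-\tfrac12\|u_k\|^2-\langle\nu_k,\tilde z_{k-1}-x^\star\rangle-\langle u_k,\nu_k\rangle-\langle u_k,\delta_k\rangle-\langle\nu_k,\delta_k\rangle .$$

Apply $|\langle u_k,x\rangle|\le\frac18\|u_k\|^2+2\|x\|^2$ with $x=\nu_k$ and $x=\delta_k$. Use also $|\langle\nu_k,\delta_k\rangle|\le\frac12(\|\nu_k\|^2+\|\delta_k\|^2)$ and $\|z_k-z_{k-1}\|^2\le3(\|u_k\|^2+\|\delta_k\|^2+\|\delta_{k-1}\|^2)$. The total coefficient of $\|u_k\|^2$ is $-\frac12+\frac14+\frac3{16}<0$. Thus $\Psi_k=A_k(f(x_k)-f^\star)+D_k/2$ satisfies

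$$\Psi_k-\Psi_{k-1}\le-\langle\nu_k,\tilde z_{k-1}-x^\star\rangle+3\big(\|\nu_k\|^2+\|\delta_k\|^2+\|\delta_{k-1}\|^2\big).$$

All iterates are square integrable by induction, so $\bar\Psi=\max_{k\le n}\mathbb E\Psi_k$ is finite. Summing and taking expectations,

$$\bar\Psi\le B^2/2+A_nb\sqrt{2\bar\Psi}+3(v^2+2w^2)\sum_{k\le n}a_k^2 .$$

The middle term is at most $\bar\Psi/2+A_n^2b^2$, and $\sum_k a_k^2\le\eta nA_n$. Solve for $\bar\Psi$ and divide by $A_n$. □

### A.3 Proof of Lemma 2 (private subspaces)

Let $u_i$ be the component of $u$ orthogonal to $Z_1,\dots,Z_i$. Since $Z_{i+1}$ is independent of $u_i$ and has second moment $\Sigma$,

$$\mathbb E\,u^\top\Sigma_ju=\frac1P\sum_{i=0}^{P-1}\mathbb E\langle u_i,Z_{i+1}\rangle^2 .$$

For every scalar $t$, we have $\|u_{i+1}\|\le\|u_i-tZ_{i+1}\|$. Optimizing over $t$ gives

$$\langle u_i,Z_{i+1}\rangle^2\le\|Z_{i+1}\|^2\big(\|u_i\|^2-\|u_{i+1}\|^2\big).$$

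The differences are nonnegative and sum to at most $1$. The sum of the left sides is therefore at most $\max_i\|Z_i\|^2$. By (F1), this has mean at most $2\sigma^2(1+\log2P)\le2\sigma^2\ell$, which proves the first bound.

For the second, note that $\operatorname{tr}\Sigma_j^2=\operatorname{tr}(\Sigma\Sigma_j)$. Apply the first bound to each eigenvector of $\Sigma$ and use $\operatorname{tr}\Sigma\le\sigma^2$. □

### A.4 Proof of Lemma 3 (imputation)

Let $\bar\xi_{\mathcal V}=\bar g_{\mathcal V}-\nabla f(y_k)$ and $\bar\xi_{\rm rep}=\bar g_{\rm rep}-\nabla f(y_k)$. With $E_j=\Pi_j(S^\top S-I)$, equation (2) reads

$$\hat g-\bar g_{\rm rep}=\frac1{|\mathcal V|}\sum_{j\in\mathcal V}\big[(I-\Pi_j)-E_j\big](\bar\xi_{\mathcal V}-\bar\xi_{\rm rep}).$$

We have $|\mathcal V|\ge2N/5$, and $\mathcal V$ is contained in the set of workers active in round 0, which is fixed before the epoch. By the triangle inequality, it suffices to bound the summand for each fixed $j$ in that set.

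Let $M_r(t)$ be the sum of the noises of worker $r$'s batches in rounds $1,\dots,t$. Whether $r$ computes in a round is decided before that round's samples are drawn. Hence, given $S$ and everything up to the opening exchange, $M_r$ is a martingale whose increments have covariance $0$ or $\Sigma/K$. Moreover,

$$\bar\xi_{\mathcal V}=\frac1{n_{\mathcal V}}\sum_{r\in\mathcal V}M_r(m),\qquad \bar\xi_{\rm rep}=\frac1{n_{\rm rep}}\sum_rM_r(t_r)$$

for some random times $t_r\le m$. The batch counts satisfy $n_{\rm rep}\ge n_{\mathcal V}\ge(q-F)m\ge Nm/5$.

For any matrix $H$ determined by $S$ and $\Pi_j$, it follows that

$$\|H(\bar\xi_{\mathcal V}-\bar\xi_{\rm rep})\|\le\frac{10}{Nm}\sum_r\max_t\|HM_r(t)\|.$$

Doob's $L^2$ inequality and Minkowski's inequality then give

$$\mathbb E\|H(\bar\xi_{\mathcal V}-\bar\xi_{\rm rep})\|^2\le\frac{400}{mK}\,\mathbb E\operatorname{tr}(H\Sigma H^\top). \tag{4}$$

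**A fixed direction.** For $H=u^\top(I-\Pi_j)$, the expected trace is at most $2\sigma^2\ell/P$ by Lemma 2. For $H=u^\top E_j$, it is at most $2\sigma^2/s$ by (F4). Since $s\ge P$, the first claim follows.

**The norm.** For $H=E_j$, sum (F4) over an orthonormal basis of the range of $\Pi_j$. The expected trace is at most $2P\sigma^2/s=2\sigma^2/N$, so (4) is at most $CV^2$.

At most $F$ batches are unreported. Therefore

$$\|(I-\Pi_j)\bar\xi_{\rm rep}\|\le\frac5{Nm}\Big(\Big\|\sum_rM_r(m)\Big\|+F\,\Xi\Big).$$

The sum has second moment at most $Nm\sigma^2/K$. With (F1), this term also has second moment at most $CV^2$.

It remains to bound $(I-\Pi_j)\bar\xi_{\mathcal V}$. Put $Y_r(t)=(I-\Pi_j)M_r(t)$. For every set $\mathcal V$,

$$\Big\|\sum_{r\in\mathcal V}Y_r(m)\Big\|^2\le\sum_r\|Y_r(m)\|^2+\sum_{r\ne r'}|\langle Y_r(m),Y_{r'}(m)\rangle| .$$

The first sum has mean at most $Nm\sigma^2/K$. For $r\ne r'$, let $\xi,\xi'$ be the increments of $Y_r,Y_{r'}$ in round $t$. They are conditionally independent and centered. Thus $\langle Y_r,Y_{r'}\rangle$ is a martingale with increment

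$$\langle\xi,Y_{r'}(t-1)\rangle+\langle Y_r(t-1),\xi'\rangle+\langle\xi,\xi'\rangle .$$

These three terms are uncorrelated. Given $\Pi_j$, the second moment matrix of each $Y_r(t-1)$ is at most $(t-1)\Sigma_j/K$. The increment therefore has second moment at most $(2t-1)\operatorname{tr}\Sigma_j^2/K^2$. Summing over $t$ and using Lemma 2 with $P\ge N^2\ell$,

$$\mathbb E|\langle Y_r(m),Y_{r'}(m)\rangle|\le\frac mK\sqrt{\mathbb E\operatorname{tr}\Sigma_j^2}\le\frac{\sqrt2\,m\sigma^2}{NK}.$$

The second sum thus has mean at most $\sqrt2Nm\sigma^2/K$. Dividing by $n_{\mathcal V}^2\ge(Nm/5)^2$ completes the proof. □

### A.5 Proofs of Theorems 1 and 2 (upper bounds)

Let $\tilde z_k$ be $z_k$ minus all outstanding debts. Let $\bar g$ be the mean of all $qm$ batches from rounds $1,\dots,m$ of epoch $k$. Paying a debt leaves $\tilde z$ unchanged, and

$$c_k+\rho(\bar g_{\rm rep}-c_k)+\frac1{qm}\sum_{X\text{ unreported}}(X-c_k)=\bar g .$$

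Hence (3) gives

$$\tilde z_k=\tilde z_{k-1}-a_k\big[\bar g+\rho(\hat g-\bar g_{\rm rep})\big].$$

Every round produces exactly $q$ fresh batches, whatever the adversary does. So $\bar g$ is conditionally unbiased, with variance at most $\sigma^2/(qmK)$. Each debt outstanding after epoch $k$ has norm at most $2a_k\Xi/(qm)$, and there are at most $F$ of them. By (F1), Lemma 1 applies with $w\le CV$.

For exact SAID we may take $b=0$ and $v\le CV$. For sketched SAID, suppose Lemma 3 applies and $P\ge Nn\ell$. Since $0\le\rho\le1$, we may take $v\le CV$ and $b^2\le CV^2/n$. In both cases, $\eta=\min\{1/(16L),\,B/(n^{3/2}V)\}$ gives

$$\mathbb Ef(x_n)-f^\star\le C\Big(\frac\Delta{n^2}+\frac{BV}{\sqrt n}\Big). \tag{5}$$

**Theorem 1.** Put $\beta'=\sqrt\ell\,\beta$. If $R=1$ or $\beta'>\Delta$, the output $0$ has error at most $\Delta/2$, which suffices. Otherwise take

$$n=\min\big\{\lfloor R/2\rfloor,\ \lceil(\Delta/\beta')^{2/5}\rceil\big\},\qquad m=\lfloor R/n\rfloor-1\ge R/(3n),$$

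with $n=\lfloor R/2\rfloor$ if $\beta'=0$. Then (5) is at most $C(\Delta/n^2+\sigma B/\sqrt{NKR}+\beta'\sqrt n)$. Substituting $n$ gives the claim. □

**Theorem 2.** Take

$$n=n_\star,\quad m=\lceil\ell(1+F^2/N)\rceil,\quad R=n(m+1),\quad K=\lfloor T/R\rfloor,\quad P=\lceil Nn\ell\rceil,\quad s=NP .$$

Then $R\le3\ell(1+F^2/N)n\le CNn\ell$, so the condition on $T$ gives $K\ge2P$. The condition $n\ge N$ gives $P\ge N^2\ell$. Thus (5) holds.

We have $V^2\le2\sigma^2/(NmK)$ and $nmK\ge T/4$, so (5) is at most $C\varepsilon$. The opening and closing exchanges carry $O(d+s)$ numbers each, and the others carry $O(s)$. The volume is $O(nd+Rs)$, as claimed. □

### A.6 Proof of Theorem 3 (lower bound)

Fix an integer $1\le n\le R+1$ and a large absolute constant $C_0$. Put

$$h=\lceil C_0\ell\rceil,\qquad \gamma=\frac1{4n^{3/2}},\qquad \delta=\frac\gamma h .$$

We work in dimension $d=10^6n^3h^2$. In a larger dimension, the instance ignores the extra coordinates. Let $G>0$ satisfy

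$$G\le\frac{LB}{160\,h\,n^{3/2}},\qquad G\le\frac{\sigma}{29\sqrt{Kh}},\qquad\text{and, unless } n=R+1,\quad G\le\frac{nF\sigma}{232\,hNR\sqrt K}. \tag{6}$$

We show that every algorithm has error at least $GB/(8\sqrt n)$. The instance is random, and the adversary's rule does not depend on the algorithm. We may therefore fix the algorithm's random seed.

**The objective.** Let $[U_1,\dots,U_n]$ be a uniformly random matrix with orthonormal columns, split into blocks of $h$ columns. Let $v_1,\dots,v_n$ be independent and uniform on $\mathcal Q=\{\pm h^{-1/2}\}^h$. Write $x_i=U_i^\top x$ and $|x|_\delta=\sqrt{\|x\|^2+\delta^2}$. Define

$$p_0(x)=4|x|_\delta-6,\qquad p_i(x)=|x_i|_\delta-2\langle v_i,x_i\rangle-i\gamma,\qquad \Phi_j=\delta\log\sum_{i=0}^je^{p_i/\delta}.$$

The objective is $f(x)=(GB/2)\,\Phi_n(2x/B)$. From now on, points are given in the coordinates of $\Phi_n$, so the gradient of $f$ is $G\nabla\Phi_n$.

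Each $p_i$ is convex, $4$-Lipschitz and $(4/\delta)$-smooth. Hence each $\Phi_j$ is convex, $4$-Lipschitz and $(20/\delta)$-smooth. By (6), $f$ is $L$-smooth.

At $x=n^{-1/2}\sum_iU_iv_i$, every $p_i$ is at most $-n^{-1/2}+\delta$. Since $\delta(1+\log(n+1))\le\gamma/2$,

$$\min\Phi_n\le-n^{-1/2}+\gamma/2<0 .$$

As $\Phi_n\ge p_0$, the minimizers have norm at most $3/2$. Thus (A1) holds.

Say that $x$ *passes* block $i$ if $p_i(x)<-(i+\frac12)\gamma$, and that it *touches* block $i$ if $\|x_i\|>\gamma/12$. Passing implies touching. It also implies $\langle v_i,x_i\rangle>\|x_i\|/2$. If $\|x\|\ge8$ or $x$ does not pass block $n$, then

$$\Phi_n(x)-\min\Phi_n\ge n^{-1/2}-(n+1)\gamma\ge\frac1{2\sqrt n}. \tag{7}$$

**The oracle.** The *level* of $x$ is $0$ if $\|x\|\ge8$. Otherwise it is the least $j\ge1$ such that $x$ does not pass block $j$ and touches no later block, or $n$ if there is no such $j$.

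At level $0$, $p_0$ exceeds every other piece by at least $1$. At level $1\le j<n$, we have $p_j\ge-(j+\frac12)\gamma$, while $p_i\le-(j+1)\gamma+\gamma/4+\delta$ for $i>j$. In either case the later pieces trail by at least $\gamma/5$. So at level $j$,

$$\|\nabla\Phi_n(x)-\nabla\Phi_j(x)\|\le8ne^{-h/5}. \tag{8}$$

At a point of level $j$, the oracle returns $G\nabla\Phi_n(x)$ plus the noise

$$\frac\sigma4\Big(\frac{\zeta_0}{\sqrt d}+\frac{\zeta_1}4\nabla\Phi_{j-1}(x)+\frac{U_j\zeta_2}{\sqrt h}\Big). \tag{9}$$

Here $\zeta_0\in\mathbb R^d$, $\zeta_1\in\mathbb R$ and $\zeta_2\in\mathbb R^h$ are independent standard Gaussians. At level $0$ the last two terms are omitted. The covariance has trace at most $3\sigma^2/16$, so the exponential moment in (A2) is at most $(1-3/8)^{-1/2}<e$.

**Truncated oracles.** For $i\le n$ and $u\in\mathcal Q$, define an oracle $O_i^u$ as follows. Let $j=0$ if $\|x\|\ge8$. Otherwise let $j$ be the least index in $\{1,\dots,i-1\}$ such that $x$ does not pass block $j$ and touches none of the blocks $j+1,\dots,i$. If there is none, let $j=i$. The response is $G\nabla\Phi_j(x)$, computed with $u$ in place of $v_i$, plus the noise (9).

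This oracle involves only $U_1,\dots,U_i$, $v_1,\dots,v_{i-1}$ and $u$. Neither $j$ nor the covariance depends on $u$.

Call $x$ *$i$-safe* if $\|x\|\ge8$, or if $x$ neither passes block $i$ nor touches a later block. At an $i$-safe point, the index $j$ above is the level of $x$. The true oracle and $O_i^{v_i}$ then have the same covariance, which is at least $\sigma^2I/(16d)$. By (8), (F2) and $G\le\sigma$, their total variation distance is at most

$$16n\sqrt d\,e^{-h/5}. \tag{10}$$

Next compare $O_i^u$ with $O_i^{u'}$. Their means differ only when $j=i$. The gradient $\nabla\Phi_i$ is a convex combination of $\nabla\Phi_{i-1}$ and $\nabla p_i$, and $\nabla p_i$ lies in the range of $U_i$ with norm at most $3$. So the difference of means is $G(\lambda\nabla\Phi_{i-1}+U_iw)$ with $|\lambda|\le1$ and $\|w\|\le6$.

In (9), this difference is produced by shifting $\zeta_1$ by $16G\lambda/\sigma$ and $\zeta_2$ by $4G\sqrt h\,w/\sigma$. The Mahalanobis distance is therefore at most

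$$\alpha=29G\sqrt h/\sigma,$$

and $K\alpha^2\le1$ by (6).

**The adversary.** The adversary keeps a stage counter $i$, initially $1$. Consider an active worker's queries and responses in one round. We may assume that it makes exactly $K$ queries. Let $q_u$ be the product of the densities of these responses under $O_i^u$. Independently for each worker, the adversary *flags* it with probability

$$1-\frac{\min_{u\in\mathcal Q}q_u}{q_{v_i}} .$$

While at most $F$ workers have been flagged in the current stage, exactly those workers are absent. When the number exceeds $F$, nobody is absent at that exchange, the flags are cleared, and stage $i+1$ begins. After stage $n$ the adversary does nothing. This rule obeys (A3).

Define the *ideal process* by answering the queries of stage $i$ with $O_i^{v_i}$, and stopping if the counter exceeds $n$. Treat the output as one further query, made after the last exchange. We bound the probabilities of three events in this process.

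**Passing the current block.** Condition on $U_1,\dots,U_n$, on $v_1,\dots,v_{i-1}$, and on the history before stage $i$. This history does not involve $v_i$, which is thus still uniform.

Given a worker's state at the start of a round, $q_u$ is the density of its responses under $O_i^u$. The responses of an unflagged worker have sub-probability density

$$q_{v_i}\cdot\frac{\min_uq_u}{q_{v_i}}=\min_uq_u .$$

The probability of a flag is $1-\int\min_uq_u$. Neither expression depends on $v_i$, and different workers are conditionally independent within a round.

Flagged workers stay absent until the stage ends. So the states of the active workers are functions of the set of flags and the unflagged responses. By induction over rounds, these states are independent of $v_i$ at the start of every round of stage $i$.

Fix such a state and a reference point $u_0\in\mathcal Q$. Let $\mathcal E_v$ be the event that one of the worker's $K$ queries satisfies $\langle v,x_i\rangle>\|x_i\|/2$. By Cauchy–Schwarz and (F2),

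$$\mathbb P_v(\mathcal E_v)\le\sqrt{e\,\mathbb P_{u_0}(\mathcal E_v)} .$$

Under $O_i^{u_0}$ the queries do not depend on $v$. Averaging over $v$ and using (F3) and Jensen's inequality, the worker passes block $i$ in this round with probability at most $\sqrt{eK}\,e^{-h/16}$. The same bound covers the output. The total over the run is at most

$$(NR+1)\sqrt{eK}\,e^{-h/16}. \tag{11}$$

**Touching a later block.** Until stage $i$ ends, the ideal process depends on the blocks only through $U_1,\dots,U_i$. Given these, every later column is uniform on the sphere of a subspace of dimension at least $d/2$.

If $\|x\|<8$ and $x$ touches a later block, then some later column has inner product with $x$ exceeding $\gamma/(12\sqrt h)$ in absolute value. By (F3) and the choice of $d$, each column does so with probability at most $2e^{-h}$. Summing over stages, columns and queries gives at most

$$2n^2h(NT+1)e^{-h}. \tag{12}$$

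**Exhausting the stages.** Put $\Lambda_u=q_u/q_{u_0}$. Since $1-\Lambda\le-\log\Lambda$ and $|\mathcal Q|=2^h$, (F2) bounds the probability of a flag by

$$\mathbb E_{u_0}\max_u(-\log\Lambda_u)\le\alpha\sqrt{2Kh\log2}+\frac{K\alpha^2}2\le2\alpha\sqrt{Kh}=\frac{58\,hG\sqrt K}\sigma .$$

The counter rises at most once per round, so it cannot exceed $n$ when $n=R+1$. Otherwise, exceeding $n$ takes at least $n(F+1)$ flags. By (6), the expected number of flags is at most $nF/4$. The counter therefore exceeds $n$ with probability at most $1/4$.

**Returning to the true oracle.** Run the true and ideal processes with the same instance and the same adversary coins. Couple each pair of responses maximally while the histories agree. At a query that is safe for its stage, the responses differ with probability at most (10), and there are at most $NT$ queries.

Since $n\le T+1$ and $h\ge C_0\log(3NT)$, the sum of (11), (12) and $NT$ times (10) is at most $1/4$ for large $C_0$. Hence, with probability at least $1/2$, the two processes agree and the output is $i$-safe for some $i\le n$.

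Such an output has norm at least $8$ or does not pass block $n$. By (7), the expected suboptimality is at least

$$\frac12\cdot\frac{GB}2\cdot\frac1{2\sqrt n}=\frac{GB}{8\sqrt n}.$$

Averaging over the seed shows that some fixed instance attains this bound.

**Choosing $n$.** The largest $G$ allowed by (6) gives error at least

$$\frac c\ell\min\Big\{\frac\Delta{n^2},\ \frac{\sigma B}{\sqrt{Kn}},\ \beta\sqrt n\Big\},$$

where the last entry is omitted if $n=R+1$.

The choice $n=R+1$ gives $(c/\ell)\min\{\Delta/R^2,\ \sigma B/\sqrt{KR}\}$. If $\beta>0$ and $(\Delta/\beta)^{2/5}\le R$, the choice $n=\lceil(\Delta/\beta)^{2/5}\rceil$ gives

$$\frac c\ell\min\Big\{\Delta,\ \frac{\sigma B}{\sqrt{KR}},\ \Delta^{1/5}\beta^{4/5}\Big\}.$$

In the remaining case $\Delta^{1/5}\beta^{4/5}\le\Delta/R^2$, so the first choice already covers this term. The largest of these bounds and the bound in (F5) proves the theorem. □

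*Remark 1 (why each link is a cone).* The covariance (9) changes when a query passes a block, and a worker can detect this change. If passing were a halfspace condition, such tests would reveal $v_i$ quickly. The term $|x_i|_\delta$ confines passing points to a cone of exponentially small measure, so $v_i$ must be estimated from noisy means. The $\zeta_1$ term masks the information about $v_i$ carried by the softmax weights.

### A.7 Proof of Corollary 1 (frequency and volume)

For the upper bound in (i), apply Theorem 1 with $R=\lceil\ell(1+F^2/N)n_\star\rceil$ and $K=\lfloor T/R\rfloor$. Then $KR\ge T/2$, $\Delta\le\varepsilon n_\star^2$ and $\beta\le\varepsilon\sqrt{2/(\ell n_\star)}$. All three terms are $O(\varepsilon)$.

For the lower bound, we may assume $R\le Nn_\star$, since otherwise the claim is immediate. Theorem 3 then applies. We have $\Delta\ge\varepsilon n_\star^2/4$ and $\sigma B/\sqrt{KR}\ge\sqrt N\varepsilon$. By the conditions on $n_\star$ and $N$, neither of the first two entries of its minimum is compatible with error $A\varepsilon$. Hence

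$$\Delta/R^2\le CA\ell\varepsilon,\qquad \Delta^{1/5}\beta^{4/5}\le CA\ell\varepsilon .$$

The first inequality gives $R\ge cn_\star/\sqrt{A\ell}$. Since $K\le T/R$, we have $\beta\ge F\varepsilon/\sqrt{NR}$. The second inequality then gives $R\ge c(A\ell)^{-5/2}F^2n_\star/N$. This proves (i).

For (ii), multiply the lower bound by $d$. The volume bound for SAID follows from Theorem 2, because $N^3n_\star^2\ell^2\le d$. □

### A.8 Proof of Proposition 1 (erased work and heavy tails)

Both parts use the family (F5) with a uniformly random sign. We may assume $F\ge1$.

**Part (i).** Use Gaussian noise and $G=\min\{LB,\ F\sigma/(12N\sqrt K)\}$. Let $q_\pm$ be the two densities of a worker's responses in one round. Flag the worker with probability $1-\min(q_+,q_-)/q_{\rm true}$, and make it absent for that one exchange. Its responses are then erased.

If the limit $F$ is ignored, the flags and the surviving responses have the same law under both signs. The output then has the wrong sign with probability at least $1/2$.

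By (F5), the expected number of flags in a round is at most $2NG\sqrt K/\sigma\le F/6$. By the Chernoff bound, a round has more than $F$ flags with probability at most $2^{-F}\le1/(4R)$. An adversary that gives up when this happens still forces the wrong sign with probability at least $1/4$. The error is at least $GB/8$.

**Part (ii).** Put $\pi=F/(4NKR)$ and $G=\min\{LB,\sigma\sqrt\pi\}$. Let the oracle return $Gx/B\mp G\chi/\pi$, where $\chi$ is Bernoulli with mean $\pi$. It is unbiased and has variance at most $\sigma^2$.

The adversary permanently removes every worker that sees $\chi=1$. By Markov's inequality, this respects the limit $F$ with probability at least $3/4$. The remaining workers learn nothing about the sign, so the error is again at least $GB/8$. □

*Remark 2 (second row of Table 1).* Assume the hypotheses of Corollary 1 and $F\ge\log_2(4T)$. If work is erased, part (i) shows that error $A\varepsilon$ requires $R\le CA^2N/F^2$. Theorem 3 with no absences requires $R\ge cn_\star/\sqrt{A\ell}$. No value of $R$ meets both conditions once $F^2n_\star\ge CA^{5/2}N\sqrt\ell$.
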